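\documentclass[12pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE\bf The cost of an unknown mean in testing\\[2mm]
Poisson against Cox processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We test the Poisson hypothesis against a given Cox process from $n$
independent copies, and ask how many copies are lost because the mean function
of the Poisson process is unknown. The benchmark is the Chernoff bound of order
$s\in(0,1)$ for a known mean function. In the worst case over all Cox processes,
the number of lost copies has exact order $\log n$ if $s\le 1/2$ and
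$n^{2-1/s}$ if $s>1/2$. The constants depend on $s$ alone. No smoothness, moment
condition or bound on the observation period is needed, and the result is false
for general counting processes. We deduce the sample size needed to detect any
Cox process, up to a universal factor. We also show that a Cox process which is
singular to each Poisson process can be separated from all of them at once,
without error, from two copies.
\end{abstract}

\section{Introduction}

The law of a Cox process is a mixture of Poisson laws. A single path therefore
gives no evidence against the Poisson hypothesis when the mean function $m$ is
left free, and replication is necessary. For $n$ independent paths, Cadre,
Massiot and Truquet (2016) build tests on the difference $\hat\sigma^2-\hat m$
between the empirical variance and mean functions, which they show to be a
martingale under the null hypothesis.

By their Lemma 5.1, the null variance of $\hat\sigma^2(t)-\hat m(t)$ is
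$2m(t)^2/(n-1)$. A statistician who knew $m$ would average the variables
$(N_t-m(t))^2-N_t$ instead, and would reach the same variance with $n-1$ paths.
Thus, for this statistic, an infinite-dimensional nuisance parameter costs
exactly one copy. The statistic can however be far from optimal. It uses only
second moments of cumulative counts, and it hardly reacts to an intensity that
fluctuates quickly. What does the mean function cost if we compete with the
\emph{best} test for known $m$?

One might expect the answer to depend on the smoothness of the intensity or on
the length of the observation period. We prove that it can be bounded
independently of both. Measured through the Chernoff bound of order $s$, the
largest cost over all Cox alternatives is of order $\log n$ copies for
$s\le1/2$, and of order $n^{2-1/s}$ copies for $s>1/2$. Moreover, a fixed
fraction of the information survives as soon as $n\ge2$. Counting a loss in
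observations is the idea behind the deficiency of Hodges and Lehmann (1970).

The usual results on composite hypotheses do not give such a statement. Nothing
is lost when the null hypothesis is convex (see Le Cam, 1986), but here the
alternative is itself a mixture of null laws. On a finite alphabet, the method
of types (Hoeffding, 1965) loses a term $O(\log n)$ in the exponent. In this way
Tomamichel and Hayashi (2018) obtain error exponents for testing one law against
all product laws. The constant in that term grows with the dimension, which is
infinite in our problem.

The closest dimension-free results we know come from quantum property testing.
The square root of the density of a counting process is a vector of a Fock
space, in which Poisson laws become coherent states, a continuous version of
product states. Harrow and Montanaro (2013) proved that two copies detect the
distance to the product states in any dimension, and their bound was sharpened
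by Soleimanifar and Wright (2022) and Beckey et al.\ (2026). Bao et al.\ (2026)
use many copies to approximate the best product fidelity additively. Coherent
states are treated by Iyer et al.\ (2026) and Bri\"et et al.\ (2026). In our
terms, these works concern $s=1/2$ and control an affinity, whereas we need its
logarithm with a small relative error. They anticipate the case of bounded
divergence in parts (i) and (ii) of Corollary \ref{conseq}. They cannot yield
our main theorem, because they apply to all states and the theorem fails outside
the Cox class.

Our proof compares one path with the superposition of $k$ others. We reveal a
random fraction of the superposition, and use it to predict a mean function. We
then delete some points of the single path, so as to bring its law closer to
the predicted Poisson law. The Cox property is what makes this deletion cheap. A
differential inequality in the revealed fraction gives the rate. Decorrelation
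by partial observation is an idea from Montanari (2008) and Eldan (2020), and
the derivative of mutual information that we use is a variant of the formulas of
Guo et al.\ (2008) and Atar and Weissman (2012).

Section \ref{results} defines the cost and states the results. Sections
\ref{proofupper} to \ref{prooflower} contain the proofs.

\section{The cost of the mean function}\label{results}

\subsection{Definition of the cost}

The observation period $I$ is either $[0,T]$ or $\mathbb R_+$. Let $\mathcal M$
be the set of continuous nondecreasing functions on $I$ that vanish at $0$,
identified with measures, and let $P_m$ be the law of the Poisson process with
mean function $m\in\mathcal M$. A Cox law is a mixture $Q=\E P_\Lambda$, where
$\Lambda$ is any random element of $\mathcal M$. From $n$ independent copies of
a counting process $N$, we test
$${\bf H_0}:\ N\sim P_m\mbox{ for some }m\in\mathcal M
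\qquad\mbox{vs}\qquad{\bf H_1}:\ N\sim Q.$$
The alternative $Q$ is specified, and tests may depend on it. We write
$\beta_n(\alpha,Q)$ for the infimum of the type II error over all randomized
tests of level $\alpha$ under ${\bf H_0}$.

For $s\in(0,1)$, set
$$\rho_s(Q,P)=\int(\dd Q)^s(\dd P)^{1-s},\quad
\Delta_s(Q,P)=-\log\rho_s(Q,P),\quad
\Delta_s(Q)=\inf_{m\in\mathcal M}\Delta_s(Q,P_m).$$
Thus $\Delta_s(Q,P)/(1-s)$ is the R\'enyi divergence of order $s$. By Lemma
\ref{discret} below, $\Delta_s(Q)=0$ only if $Q$ is a Poisson law.

If $m$ is known, the bound of Chernoff (1952) shows that the type II error
$\beta$ of the Neyman--Pearson test of level $\alpha$ satisfies
$$\alpha^{1-s}\beta^s\le e^{-n\Delta_s(Q,P_m)}\le e^{-n\Delta_s(Q)}.$$
We define the \emph{cost} $\ell_n(s)$ as the smallest $\ell\in[0,n]$ such that
\begin{equation}\label{cost}
\alpha^{1-s}\beta_n(\alpha,Q)^s\le e^{-(n-\ell)\Delta_s(Q)}
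\quad\mbox{for all Cox laws $Q$ and all }\alpha\in(0,1),
\end{equation}
with $0\cdot\infty=0$. The value $\ell=n$ is trivial. Since
$\beta_1(\alpha,Q)=1-\alpha$, it cannot be improved for $n=1$.

\subsection{Upper bound}

For $n\ge2$, let
$$\delta_n(s)=\begin{cases}\log n&\mbox{if }0<s\le1/2,\\
n^{2-1/s}&\mbox{if }1/2<s<1.\end{cases}$$
Note that $\delta_n(s)=o(n)$ in both cases.

\begin{theo}\label{upper}
For each $s\in(0,1)$ there is a constant $C$, depending only on $s$, such that
for all $n\ge2$,
$$\ell_n(s)\le C\delta_n(s)\qquad\mbox{and}\qquad\ell_n(s)\le(1-1/C)\,n.$$
\end{theo}

When $I=[0,T]$, one test achieves these bounds for all $s$. Superpose the $n$
paths and label each jump by the path it comes from. Under ${\bf H_0}$, given
the superposition, the labels are independent and uniform, whatever $m$ is (see
Fromont et al., 2013, for this calibration in the two-sample problem). The test
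is the conditional Neyman--Pearson test of uniform labels against their
conditional law under $Q^{\otimes n}$.

\begin{cor}\label{conseq}
(i) Let $Q$ be a Cox law which is not Poisson, let $\alpha\le1/8$, and let $n^*$
be the least $n$ such that $\beta_n(\alpha,Q)\le\alpha$. For a universal
constant $C$,
$$\frac{\log(1/\alpha)}{6\,\Delta_{1/2}(Q)}\le n^*\le
2+C\,\frac{\log(1/\alpha)}{\Delta_{1/2}(Q)}.$$

(ii) For any sequence $(Q_n)$ of Cox alternatives, there are tests based on $n$
copies whose two errors tend to $0$ if and only if
$n\Delta_{1/2}(Q_n)\to\infty$.

\smallskip
(iii) Let $Q$ be a Cox law on $\mathbb R_+$ which is singular to each $P_m$.
There is one event $E$ such that $Q^{\otimes2}(E)=1$ and $P_m^{\otimes2}(E)=0$
for all $m\in\mathcal M$.
\end{cor}

The lower bound in (i) also holds, for the least favorable $m$, when $m$ is
known. Part (ii) covers arbitrary local alternatives, including those whose
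shape changes with $n$. The reason why two copies carry any information is the
theorem of Fichtner (1975): only a Poisson process is split into independent
parts by coin tossing. Theorem \ref{upper} with $n=2$ can be read as a
quantitative form of this characterization for Cox processes.

\subsection{Lower bound}

The orders in Theorem \ref{upper} are exact, so the change of regime at $s=1/2$
belongs to the problem.

\begin{theo}\label{lower}
For each $s\in(0,1)$ there is $\gamma>0$ such that for all $n\ge2$,
$$\ell_n(s)\ge\max\big(n^{2-1/s},\,\gamma\log n\big).$$
\end{theo}

The first term comes from a process whose jumps all fall in one short burst at a
random time. The second comes from an on--off intensity with a random phase.

\medskip
\noindent{\bf Remark.} The Cox assumption cannot be removed. If \eqref{cost} is
required for all counting processes, then the cost equals $n$ for all $n$ and
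$s$. Processes with exactly two jumps suffice to show this; see the end of
Section \ref{prooflower}.

\section{Proof of Theorem \ref{upper}}\label{proofupper}

From now on $s$ is fixed, and
$$p=\max\Big(1,\frac{s}{1-s}\Big).$$
The letters $C,C_1,\gamma$ denote positive constants that depend only on $s$;
the values of $C$ and $\gamma$ may change between occurrences.

We write $D(\cdot\|\cdot)$ for relative entropy, and $D(X\,|\,Y\,\|\,P)$ for the
expected relative entropy of the conditional law of $X$ given $Y$ with respect
to $P$, where $P$ may depend on $Y$. We shall use the formula
\begin{equation}\label{var}
\Delta_s(Q,P)=\inf_\nu\big\{sD(\nu\|Q)+(1-s)D(\nu\|P)\big\}
\end{equation}
(van Erven and Harremo\"es, 2014, Theorem 30). If $\rho_s(Q,P)>0$, the
expression in braces equals $\Delta_s(Q,P)+D(\nu\|\nu_*)$, where
$\dd\nu_*\propto(\dd Q)^s(\dd P)^{1-s}$. On a countable space, the infimum may
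therefore be restricted to finitely supported $\nu$.

Let $h(x|y)=x\log(x/y)-x+y$, with $h(0|y)=y$ and $h(x|0)=\infty$ for $x>0$. This
function is jointly convex and homogeneous of degree one, and
$h(x|y)\ge(\sqrt x-\sqrt y)^2$.

For $\lambda\in\mathbb R_+^d$, let $\Pi_\lambda$ be the product of Poisson laws
with means $\lambda_i$. We identify $\lambda$ with the step function
$\lambda_t=\lambda_i$ on the cell $(i-1,i]$, and also write $\Pi_\lambda$ for
the law of the Poisson process with this intensity. To \emph{scatter} a vector
$X\in\mathbb N^d$ is to place $X_i$ independent uniform points in the $i$th
cell, for each $i$. Scattering preserves relative entropy with respect to
$\Pi_\lambda$.

Finally, let $\xi$ be a counting process on a bounded interval, with a bounded
number of jumps and with intensity $\mu$ in a filtration $(\mathcal F_t)$. Let
$Z$ be $\mathcal F_0$-measurable with finitely many values, and let $\lambda$ be
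a function of $Z$. Then
\begin{equation}\label{entropy}
D(\xi\,|\,Z\,\|\,\Pi_\lambda)\le\E\int h(\mu_t|\lambda_t)\,\dd t,
\end{equation}
with equality if the filtration is generated by $Z$ and $\xi$. The equality is
the expectation of the log-likelihood formula (Jacod, 1975; Br\'emaud, 1981).
The inequality follows by Jensen's inequality, because the intensity in a
smaller filtration is a conditional expectation of $\mu$. For a multivariate
process without common jumps, one sums over the components.

\subsection{Auxiliary results}

Set $f(x;y,v)=s\,h(x|y)+(1-s)\,h(x|v)$.

\begin{lem}\label{point}
Let $x,v,z\ge0$ and $y>0$. Put $\theta=1$ if $v\le z$, and $\theta=(z/v)^{1-s}$
otherwise. For all $\eps\in(0,1]$,
$$f(\theta x;y,z)\le(1+\eps)f(x;y,v)+C\eps^{-p}(\sqrt v-\sqrt z)^2.$$
\end{lem}

\noindent{\bf Proof.} If $v=0$ we may assume $x=0$, and the claim is clear. By
homogeneity we now take $v=1$. Let $\eta=|1-\sqrt z|$.

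Suppose $z\ge1$. Then $z-1-\log z\le2\eta^2$ and $\log z\le2\eta$. Since
$h(x|1)\ge(1-x)_+^2/2$,
$$h(x|z)-h(x|1)=(z-1-\log z)+(1-x)\log z
\le2\eta^2+\eps h(x|1)+2\eta^2/\eps,$$
which is enough.

Suppose $z<1$. Let $g=x-x\log(x/y^s)$, so that $g\le y^s$. We have
$$f(x;y,1)=sy+1-s-g,\qquad f(\theta x;y,z)=sy+(1-s)z-\theta g.$$
With $a=(y^s-1)_+$, and because $1-\theta\le1-z\le2\eta$, it follows that
$$f(\theta x;y,z)-f(x;y,1)\le2\eta a+\big[s+(1-s)z-z^{1-s}\big].$$
The bracket vanishes to second order at $z=1$, so it is at most $C\eta^2$ on
$[0,1]$. If $a>0$, then
$$f(x;y,1)\ge s(1+a)^{1/s}-s-a\ge\gamma\min\big(a^2,a^{1+1/p}\big),$$
as $1+1/p=\min(2,1/s)$. For both $q=1$ and $q=p$, Young's inequality and
$\eta\le1$ give
$$2\eta a\le\eps\gamma a^{1+1/q}+C\eps^{-q}\eta^{1+q}
\le\eps\gamma a^{1+1/q}+C\eps^{-p}\eta^2.$$
Hence $2\eta a\le\eps f(x;y,1)+C\eps^{-p}\eta^2$. $\Box$

\medskip
The next lemma is the main step. In it, $X$ stands for one copy and $S$ for the
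sum of $k$ other copies. For $\sigma\in\mathbb N^d$, ${\rm Bin}(\sigma,q)$ is
the product of the binomial laws with parameters $(\sigma_i,q)$.

\begin{lem}\label{key}
Let $Q=\sum_\lambda\pi(\lambda)\Pi_\lambda$ be a finite mixture with all
$\lambda\in(0,\infty)^d$, and let $c=\inf_z\Delta_s(Q,\Pi_z)$. Let $k\ge1$, and
let $(X,S)$ take finitely many values in $\mathbb N^d\times\mathbb N^d$. Put
$$J=D\Big(X\,\Big|\,X+S\,\Big\|\,{\rm Bin}\big(X+S,\tfrac1{k+1}\big)\Big),\qquad
b=sD(X\,|\,S\,\|\,Q)+(1-s)J.$$
Then $b\ge c\,\max\big(1/C,\;1-Ck^{-1/p}\big)$.
\end{lem}

\noindent{\bf Proof.} \emph{Step 1: revealing $S$ gradually.} Give each unit
counted by $S$ an independent uniform mark in $[0,k]$. Let $Y_r\in\mathbb N^d$
count the units with mark at most $r$, and set $A(r)=D(X\,|\,Y_r\,\|\,Q)$. Then
$A(r)-A(0)$ is the mutual information of $X$ and $Y_r$, and
$A(r)\le D(X\,|\,S\,\|\,Q)$.

Given $Y_r$, the path $(Y_u)_{u\le r}$ is independent of $(X,S)$. The
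intensities of the process $r\mapsto Y_r$, in its own filtration and in that
filtration enlarged by $X$, are therefore
$$z(r)=\E\Big[\frac{S-Y_r}{k-r}\,\Big|\,Y_r\Big]\quad\mbox{and}\quad
\tilde z(r)=\E\Big[\frac{S-Y_r}{k-r}\,\Big|\,X,Y_r\Big].$$
Write \eqref{entropy} on $[0,r]$ for both filtrations, with unit reference
intensity, and subtract. Since $\E[\tilde z(r)|Y_r]=z(r)$, we get
\begin{equation}\label{deriv}
A'(r)=\sum_{i=1}^d\E\,h\big(\tilde z_i(r)\,|\,z_i(r)\big),\qquad0<r<k.
\end{equation}
The right-hand side is continuous in $r$, because $(X,S)$ takes finitely many
values.

\smallskip
\emph{Step 2: a lower bound for $J$.} Fix $r\in(0,k/2]$, and write $Y=Y_r$,
$z=z(r)$, $S'=S-Y$ and $\tau=k-r\ge k/2$. Scatter $X$ and $S'$ independently
into processes $\xi$ and $\xi'$ on $[0,d]$. Integrals below are over
$t\in[0,d]$, and we take predictable versions of all conditional expectations.
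Let $(\mathcal F_t)$ be generated by $Y$ and $\xi$, let $\mu$ be the intensity
of $\xi$ in this filtration, and put
$$w_t=\E[S'_i/\tau\,|\,\mathcal F_{t-}]\ \mbox{ for }t\in(i-1,i],\qquad
v=\frac{\mu+\tau w}{1+\tau},\qquad H=\E\int h(w|v).$$
As $w_t=\E[\tilde z_i(r)|\mathcal F_{t-}]$, Jensen's inequality and
\eqref{deriv} give $\E\int h(w|z)\le A'(r)$. Hence
\begin{equation}\label{vz}
\E\int(\sqrt v-\sqrt z)^2\le2H+2A'(r).
\end{equation}
We claim that
\begin{equation}\label{split}
\E\int h(\mu|v)+\tau H\le J.
\end{equation}

Consider the reference law under which $X+S$ keeps its distribution and $X$ is
conditionally ${\rm Bin}(X+S,1/(k+1))$. The relative entropy of $(X,S)$ with
respect to this law is $J$. Mark and scatter in the same way under the reference
law. Then, given $Y$ and $\xi+\xi'$, the points are assigned to $\xi$
independently with probability $1/(1+\tau)$. This is also how
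$\Pi_1\otimes\Pi_\tau$ splits its sum, where the subscripts denote constant
intensities. By data processing and the chain rule,
$$J\ge D(\xi,\xi'\,|\,Y\,\|\,\Pi_1\otimes\Pi_\tau)
-D(\xi+\xi'\,|\,Y\,\|\,\Pi_{1+\tau}),$$
and both terms are finite. Let $\mu'$ and $\tau w'$ be the intensities of $\xi$
and $\xi'$ in the filtration generated by $(Y,\xi,\xi')$, and let
$v'=(\mu'+\tau w')/(1+\tau)$. Apply \eqref{entropy} as an equality to the first
term and as an inequality to the second:
$$J\ge\E\int\big[h(\mu'|1)+\tau h(w'|1)-(1+\tau)h(v'|1)\big]
=\E\int\big[h(\mu'|v')+\tau h(w'|v')\big].$$
The conditional expectation of $(\mu'_t,w'_t,v'_t)$ given $\mathcal F_{t-}$ is
$(\mu_t,w_t,v_t)$. For $w'$ this holds because, given $(Y,\xi,S')$, the points
of $\xi'$ are uniform in their cells. Joint convexity of $h$ now proves
\eqref{split}.

\smallskip
\emph{Step 3: deleting points.} This is the only step that uses the mixture form
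of $Q$. Adjoin a random vector $\lambda$ whose conditional law, given all the
previous variables, is $\pi(\lambda)\Pi_\lambda(X)/Q(X)$. Let $\mu^*$ be the
intensity of $\xi$ in the filtration $(\mathcal F_t\vee\sigma(\lambda))$, and
set
$$y_t=\E[\lambda_t|\mathcal F_{t-}],\qquad
e_t=\E\big[h(\mu^*_t|\lambda_t)\,\big|\,\mathcal F_{t-}\big]-h(\mu_t|y_t)\ge0.$$
With $G=D(\lambda\,|\,Y\,\|\,\pi)+\E\int e\ge0$, the chain rule and
\eqref{entropy} give
\begin{equation}\label{A}
A(r)=D(\lambda\,|\,Y\,\|\,\pi)+D(\xi\,|\,\lambda,Y\,\|\,\Pi_\lambda)
=G+\E\int h(\mu|y).
\end{equation}

Define $\theta_t$ from $(v_t,z_t)$ as in Lemma \ref{point}. This process is
$(\mathcal F_t)$-predictable. Attach independent uniform variables to the points
of $\xi$, and use them to keep a point at $t$ with probability $\theta_t$. Let
$\tilde\xi$ be the resulting process and $\tilde X$ its vector of cell counts.
Enlarge both filtrations by revealing each uniform variable at the time of its
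point. Then $\tilde\xi$ has intensity $\theta\mu$ in the smaller filtration and
$\theta\mu^*$ in the larger one. From
$h(\theta x|y)=\theta x\log(x/y)+\theta x\log\theta-\theta x+y$, we obtain
$$\E\big[h(\theta_t\mu_t^*|\lambda_t)\,\big|\,\mathcal F_{t-}\big]
=\theta_te_t+h(\theta_t\mu_t|y_t).$$
Since $\theta\le1$, data processing and \eqref{entropy} yield
\begin{align*}
D(\tilde X\,|\,Y\,\|\,Q)&\le D(\lambda\,|\,Y\,\|\,\pi)
+D(\tilde\xi\,|\,\lambda,Y\,\|\,\Pi_\lambda)\le G+\E\int h(\theta\mu|y),\\
D(\tilde X\,|\,Y\,\|\,\Pi_z)&\le\E\int h(\theta\mu|z).
\end{align*}
The vector $z$ is a function of $Y$. Applying \eqref{var} for each value of $Y$,
we find
$$c\le sG+\E\int f(\theta\mu;y,z).$$
By Lemma \ref{point}, together with \eqref{vz}, \eqref{split} and \eqref{A},
$$c\le(1+\eps)\big[sA(r)+(1-s)(J-\tau H)\big]+2C\eps^{-p}\big(H+A'(r)\big).$$
Let $B(r)=sA(r)+(1-s)J$, a nondecreasing function with values in $[0,b]$. We
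have shown that for all $r\in(0,k/2]$ and $\eps\in(0,1]$,
\begin{equation}\label{ode}
c\le(1+\eps)B(r)+C_1\eps^{-p}B'(r)+\big(C_1\eps^{-p}-(1-s)k/2\big)H.
\end{equation}
Here $H$ depends on $r$, and $0\le H\le2J\le2b/(1-s)$ by \eqref{split}.

\smallskip
\emph{Step 4: integration.} Take $\eps=1$ in \eqref{ode} and average over
$r\in(0,k/2]$. The average of $B'$ is at most $2b$, so $c\le Cb$.

For the other bound we may assume that $u_0=1-b/c$ is positive, and we must show
$u_0\le Ck^{-1/p}$. This is immediate if $C_1(2/u_0)^p>(1-s)k/2$. Otherwise put
$u(r)=1-B(r)/c\in[u_0,1]$ and take $\eps=u(r)/2$. The last term of \eqref{ode}
is then nonpositive, and division by $c$ gives
$$1\le1-u/2-C_1(2/u)^p\,u'.$$
Equivalently, $(u^{-p})'\ge p/(2^{p+1}C_1)$. Integrating over $(0,k/2]$, we get
$u_0^{-p}\ge u(k/2)^{-p}\ge k/C$. $\Box$

\medskip
For $\sigma\in\mathbb N^d$, let $U(\cdot|\sigma)$ be the law on
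$(\mathbb N^d)^n$ obtained by assigning each unit of $\sigma$ independently and
uniformly to one of $n$ vectors. We call a law $R$ on $(\mathbb N^d)^n$
\emph{fair} if its conditional law given the sum $\sigma$ is $U(\cdot|\sigma)$.
Every $\Pi_z^{\otimes n}$ is fair.

\begin{lem}\label{fair}
Let $n\ge2$ and $n_*=\max\big(n/C,\,n-C\delta_n(s)\big)$, with $C$ large enough.
For every mixture $Q$ of the laws $\Pi_\lambda$ on $\mathbb N^d$ and every fair
law $R$,
$$\Delta_s(Q^{\otimes n},R)\ge n_*\inf_z\Delta_s(Q,\Pi_z).$$
\end{lem}

\noindent{\bf Proof.} By H\"older's inequality,
$|\rho_s(Q,P)-\rho_s(Q',P)|\le\|Q-Q'\|_1^s$ for all $P$. Approximating in total
variation, we may thus assume that $Q$ is as in Lemma \ref{key}.

Let $(X_1,\dots,X_n)$ have a finitely supported law $\nu$, and put
$S_k=X_1+\dots+X_k$. The chain rule and convexity give
$$D(\nu\|Q^{\otimes n})\ge\sum_{k=1}^{n-1}D(X_{k+1}\,|\,S_k\,\|\,Q).$$
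Now reveal the variables in the order $S_n,X_n,X_{n-1},\dots,X_2$. Under $R$,
the conditional law of $X_{k+1}$ given those revealed before it is
${\rm Bin}(S_{k+1},1/(k+1))$. The same argument gives
$$D(\nu\|R)\ge\sum_{k=1}^{n-1}
D\Big(X_{k+1}\,\Big|\,S_{k+1}\,\Big\|\,
{\rm Bin}\big(S_{k+1},\tfrac1{k+1}\big)\Big).$$
We apply Lemma \ref{key} to each pair $(X_{k+1},S_k)$, sum over $k$, and use
\eqref{var}. The result follows, since $n-1\ge n/2$ and
$1+\sum_{k<n}k^{-1/p}\le C\delta_n(s)$. $\Box$

\medskip
If $I$ is bounded, we rescale time so that $T=1$. For a Cox law $Q$, let $Q_j$
be the law of the counts in the half-open dyadic intervals of length $2^{-j}$
contained in $I\cap[0,j)$. Put $c_j=\inf_z\Delta_s(Q_j,\Pi_z)$.

\begin{lem}\label{discret}
The sequence $(c_j)$ increases to $\Delta_s(Q)$, and the infimum defining
$\Delta_s(Q)$ is attained.
\end{lem}

\noindent{\bf Proof.} By data processing, $c_j$ increases to a limit
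$c\le\Delta_s(Q)$. We may assume $c<\infty$, and it suffices to find
$m\in\mathcal M$ with $\Delta_s(Q,P_m)\le c$.

Choose $z_j$ with $\Delta_s(Q_j,\Pi_{z_j})\le c+1/j$. For $i\le j$, let
$z_{j,i}$ be its aggregation over the intervals of generation $i$. Then
$\Delta_s(Q_i,\Pi_{z_{j,i}})\le c+1/j$. The map $z\mapsto\rho_s(Q_i,\Pi_z)$ is
continuous. It vanishes at infinity, being at most
$Q_i(F^c)^s+\Pi_z(F)^{1-s}$ for every finite set $F$. Hence $z_{j,i}$ converges
for every $i$ along a subsequence of $j$.

The limits are consistent. They define a locally finite measure $\hat m$ on the
space of binary expansions, which differs from $I$ by a countable set. R\'enyi
divergence is continuous along increasing $\sigma$-fields (van Erven and
Harremo\"es, 2014, Theorem 21), so the Poisson law with mean measure $\hat m$
satisfies $\Delta_s(Q,P_{\hat m})\le c$. Let $V$ be the countable set of atoms
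of $\hat m$, and let $m\in\mathcal M$ be its nonatomic part. Under $Q$ there is
almost surely no point in $V$. Therefore
$\rho_s(Q,P_{\hat m})=e^{-(1-s)\hat m(V)}\rho_s(Q,P_m)$, and
$\Delta_s(Q,P_m)\le c$. $\Box$

\subsection{Proof of Theorem \ref{upper}}

Fix $j$. Let $x$ be the array of counts of generation $j$ of the $n$ copies, let
$\sigma$ be its sum over the copies, and let $q$ be the law of $\sigma$ under
$Q_j^{\otimes n}$. When $q(\sigma)>0$, define
$$L(x)=\frac{Q_j^{\otimes n}(x|\sigma)}{U(x|\sigma)},\qquad
\phi(\sigma)=\sum_xL(x)^s\,U(x|\sigma),$$
and put $Z=\sum_\sigma q(\sigma)\phi(\sigma)^{1/s}$. The fair law $R$ under
which $\sigma$ has distribution $q\phi^{1/s}/Z$ satisfies
$\rho_s(Q_j^{\otimes n},R)=Z^s$. By Lemma \ref{fair}, $Z^s\le e^{-n_*c_j}$.

Reject ${\bf H_0}$ when $q(\sigma)>0$ and $L(x)^s\ge\phi(\sigma)/\alpha$. By
Markov's inequality, this test has level at most $\alpha$ under each
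$U(\cdot|\sigma)$, and so under ${\bf H_0}$. When it accepts and $q(\sigma)>0$,
we have $L\le L^s(\phi/\alpha)^{(1-s)/s}$. Its type II error $\beta$ is thus at
most $\alpha^{-(1-s)/s}Z$, that is,
$$\alpha^{1-s}\beta^s\le Z^s\le e^{-n_*c_j}.$$
Letting $j\to\infty$ and using Lemma \ref{discret}, we obtain \eqref{cost} with
$\ell=n-n_*$. This proves the theorem.

If $I$ is bounded, each of these tests has conditional level at most $\alpha$
given the superposition of the paths. The conditional Neyman--Pearson test is at
least as powerful as all of them, so it obeys the same bounds. $\Box$

\section{Proof of Corollary \ref{conseq}}

We take $s=1/2$. Any test of level $\alpha$ with type II error $\beta$ satisfies
$\rho_{1/2}(Q,P_m)^n\le\sqrt\alpha+\sqrt\beta$ for all $m$, by data processing.
With Theorem \ref{upper}, this gives
$$e^{-n\Delta_{1/2}(Q)}\le\sqrt\alpha+\sqrt{\beta_n(\alpha,Q)}
\quad\mbox{and, for $n\ge2$,}\quad
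\sqrt{\alpha\,\beta_n(\alpha,Q)}\le e^{-n\Delta_{1/2}(Q)/C}.$$

\noindent\emph{(i)} The first inequality gives the lower bound, since
$2\sqrt\alpha\le\alpha^{1/6}$ for $\alpha\le1/8$. The second gives the upper
bound.

\smallskip
\noindent\emph{(ii)} Necessity follows from the first inequality. For
sufficiency, use the second with $\alpha=\exp(-n\Delta_{1/2}(Q_n)/C)$, or with
$\alpha=1/n$ if the divergence is infinite.

\smallskip
\noindent\emph{(iii)} Here $\Delta_{1/2}(Q)=\infty$, so $\beta_2(\alpha,Q)=0$
for all $\alpha$. Choose tests $\varphi_j$ whose two errors are at most
$2^{-j}$. Then $\sum_j(1-\varphi_j)$ is finite $Q^{\otimes2}$-almost surely, and
$\sum_j\varphi_j$ is finite $P_m^{\otimes2}$-almost surely for every $m$. Take
$E=\{\varphi_j\to1\}$. $\Box$

\section{Proof of Theorem \ref{lower}}\label{prooflower}

We shall use the joint concavity of $\rho_s$. We also use the fact that, for
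Poisson laws with intensities $a$ and $a'$, the divergence $\Delta_s$ equals
\begin{equation}\label{pp}
\int\big(sa+(1-s)a'-a^s{a'}^{\,1-s}\big)\,\dd t.
\end{equation}

\subsection{Auxiliary results}

\begin{lem}\label{concat}
Let $Q$ be a Cox law on $[0,1]$, and let $R$ be a finite mixture of laws
$P_m^{\otimes n}$. Then
$$\big(n-\ell_n(s)\big)\Delta_s(Q)\le\Delta_s(Q^{\otimes n},R).$$
\end{lem}

\noindent{\bf Proof.} Place $M$ independent processes of law $Q$ end to end, and
rescale time to fit them in $I$. This defines a Cox law $Q'$. A Poisson process
has independent restrictions to the blocks, so $\Delta_s(Q')=M\Delta_s(Q)$. Read
block by block, $n$ copies of $Q'$ have law $(Q^{\otimes n})^{\otimes M}$, while
$R^{\otimes M}$ is a mixture of null laws.

Let $\dd\nu\propto(\dd Q^{\otimes n})^s(\dd R)^{1-s}$, which is well defined
because both laws charge the empty configuration. Set $a=D(\nu\|R)$ and
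$b=D(\nu\|Q^{\otimes n})$, so that $(1-s)a+sb=\Delta_s(Q^{\otimes n},R)$. Fix
$\eps>0$. By the law of large numbers, the event
$$F=\Big\{\frac{\dd\nu^{\otimes M}}{\dd R^{\otimes M}}\le e^{M(a+\eps/2)},\quad
\frac{\dd\nu^{\otimes M}}{\dd(Q^{\otimes n})^{\otimes M}}\le e^{M(b+\eps)}\Big\}$$
has $\nu^{\otimes M}$-probability tending to $1$ as $M\to\infty$. A test
$\varphi$ of level $\alpha=e^{-M(a+\eps)}$ satisfies
$\int_F\varphi\,\dd\nu^{\otimes M}\le e^{-M\eps/2}$. For large $M$, it follows
that $\beta_n(\alpha,Q')\ge e^{-M(b+\eps)}/2$. We insert this in \eqref{cost},
and let $M\to\infty$ and then $\eps\to0$. $\Box$

\begin{lem}\label{burst}
Divide $[0,1]$ into $M$ equal cells. Let $Q$ be the law of a counting process
whose jumps all lie in one uniformly chosen cell. For every $m$,
$$\rho_s(Q,P_m)\le Q(N_1\le1)^s+M^{-s/2}+M^{-(1-s)/2}.$$
\end{lem}

\noindent{\bf Proof.} The case $m=0$ is clear. Otherwise, let $a_i$ be the
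fraction of the mass of $m$ in cell $i$, and call the cell heavy if
$a_i>M^{-1/2}$. There are at most $\sqrt M$ heavy cells. Let $F_1$ be the event
that there are at least two jumps and they all lie in one heavy cell. Define
$F_2$ likewise for the other cells, and let $F_0=\{N_1\le1\}$. Then
$Q(F_1)\le M^{-1/2}$, and $P_m(F_2)\le\sum a_i^2\le M^{-1/2}$, where the sum is
over the cells that are not heavy. The three events carry $Q$, so
$\rho_s(Q,P_m)\le\sum_{i=0}^2Q(F_i)^sP_m(F_i)^{1-s}$. $\Box$

\subsection{Proof of Theorem \ref{lower}}

\noindent\emph{A random burst.} Let $\Lambda$ spread a mass $\kappa$ uniformly
over one of $M$ equal cells, chosen uniformly, and let $Q=\E P_\Lambda$. By
Lemma \ref{burst},
$$\liminf_{M\to\infty}\Delta_s(Q)\ge s\big(\kappa-\log(1+\kappa)\big).$$
Take independent copies $\Lambda^{(1)},\dots,\Lambda^{(n)}$, and set
$m=n^{-1/s}\sum_i\Lambda^{(i)}$ and $R=\E P_m^{\otimes n}$. As measures,
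$m\ge n^{-1/s}\Lambda^{(i)}$. Hence \eqref{pp} gives
$$\Delta_s(P_{\Lambda^{(i)}},P_m)
\le s\kappa+(1-s)n^{1-1/s}\kappa-n^{1-1/s}\kappa
=s\kappa\big(1-n^{1-1/s}\big).$$
By concavity, $\Delta_s(Q^{\otimes n},R)\le s\kappa(n-n^{2-1/s})$. We apply
Lemma \ref{concat}, and let $M\to\infty$ and then $\kappa\to\infty$. This gives
$\ell_n(s)\ge n^{2-1/s}$.

\medskip
\noindent\emph{A random phase.} View $[0,1)$ as a circle, and let $\Phi$ be
uniform on it. Let $Q$ be the Cox law with intensity $2\kappa$ on the arc
$[\Phi,\Phi+1/2]$ and $0$ elsewhere, where $\kappa\ge2$. By Lemma \ref{discret},
some $m_0$ maximizes $\rho_s(Q,P_m)$.

We first show that $m_0$ is not a multiple of Lebesgue measure if $\kappa$ is
large. Under $Q$, the number of points is Poisson with mean $\kappa$, and they
lie in a half circle. For $k\ge1$ independent uniform points, the latter event
has probability $k2^{1-k}\le C(2/3)^k$. If $P_m$ is homogeneous, H\"older's
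inequality therefore gives
\begin{align*}
\rho_s(Q,P_m)&\le C\sum_{k\ge0}Q(N_1=k)^s\,P_m(N_1=k)^{1-s}\,(2/3)^{k(1-s)}\\
&\le C\Big(\E_Q\,(2/3)^{N_1(1-s)/s}\Big)^s=Ce^{-\gamma\kappa}.
\end{align*}
On the other hand, let $m$ be the value of $\Lambda$ at $\Phi=0$. By \eqref{pp},
$\rho_s(P_\Lambda,P_m)\ge e^{-2}$ when $\Phi\le1/\kappa$, so
$\rho_s(Q,P_m)\ge e^{-2}/\kappa$ by concavity. We fix $\kappa$, depending only
on $s$, so large that this exceeds $Ce^{-\gamma\kappa}$. There is then an
integer $j\ge1$ such that $\zeta=\int e^{2\pi{\rm i}jt}\,\dd m_0(t)\ne0$.

Let $m_\psi$ be the rotation of $m_0$ by $\psi$. Since $Q$ is invariant under
rotations, $\rho_s(Q,P_{m_\psi})=\rho:=e^{-\Delta_s(Q)}$ for all $\psi$, and
$0<\rho<1$. Define the probability measures
$\dd\nu_\psi=\rho^{-1}(\dd Q)^s(\dd P_{m_\psi})^{1-s}$. By H\"older's
inequality, $N_1$ has all exponential moments under $\nu_0$. For a bounded real
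function $g$, the affinity between $Q$ and the Poisson law with mean measure
$e^{\eps g}\dd m_0$ is
$$\rho\,\E_{\nu_0}\exp\Big((1-s)\Big[\eps\int g\,\dd N
-\int(e^{\eps g}-1)\,\dd m_0\Big]\Big).$$
It is maximal at $\eps=0$, whence $\E_{\nu_0}\int g\,\dd N=\int g\,\dd m_0$.
Under $\nu_\psi$, the statistic $W=\int e^{2\pi{\rm i}jt}\,\dd N_t$ thus has
mean $e^{2\pi{\rm i}j\psi}\zeta$. Its variance is finite and does not depend on
$\psi$.

Let $n$ be large, let $M=\lfloor\gamma\sqrt n\rfloor$, and put $\psi_a=a/(jM)$
for $a=1,\dots,M$. The corresponding means of $W$ are at least $4|\zeta|/M$
apart. Let $F_a$ be the event that the average of $W$ over the $n$ copies is at
distance less than $2|\zeta|/M$ from the $a$th mean. These events are disjoint.
For $\gamma$ small enough, Chebyshev's inequality gives
$\nu_{\psi_a}^{\otimes n}(F_a)\ge1/2$. With
$R=M^{-1}\sum_aP_{m_{\psi_a}}^{\otimes n}$, we obtain
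$$\rho_s(Q^{\otimes n},R)\ge M^{s-1}\sum_{a=1}^M\rho^n\,
\nu_{\psi_a}^{\otimes n}(F_a)\ge\tfrac12M^s\rho^n.$$
By Lemma \ref{concat}, $\ell_n(s)\Delta_s(Q)\ge s\log M-\log2$. This proves the
logarithmic bound for large $n$. The finitely many remaining values are covered,
after decreasing $\gamma$, by $\ell_n(s)\ge n^{2-1/s}>0$. $\Box$

\medskip
\noindent{\bf Proof of the Remark.} Let $Q$ be the law of two independent
uniform points in one of $M$ equal cells, chosen uniformly. By Lemma
\ref{burst}, $\Delta_s(Q)\to\infty$ as $M\to\infty$. Given the cells chosen by
$n$ copies, let $m$ be the sum of the uniform probability measures on these
cells. Then $P_m$ dominates $e^{-n}/2$ times the conditional law of each copy,
so $Q^{\otimes n}\le(2e^n)^n\,\E P_m^{\otimes n}$. At level
$\alpha=(2e^n)^{-n}/2$, every test therefore has type II error at least $1/2$,
for all $M$. Hence the inequality in \eqref{cost} fails for every $\ell<n$ once
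$M$ is large. $\Box$

\bigskip\bigskip
\centerline{\Large\bf References}
\bigskip
{\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Atar, R. and Weissman, T. (2012). Mutual information, relative entropy, and
estimation in the Poisson channel, {\it IEEE Trans. Inform. Theory}, 58,
1302--1318.

Bao, Z., Helsen, J. and Nguyen, T. (2026). Fully tolerant product state testing
and closest product state learning, arXiv:2610.01979.

Beckey, J., Jeronimo, F.G. and Wu, P. (2026). An optimal analysis of the product
test, arXiv:2607.21477.

Br\'emaud, P. (1981). {\it Point Processes and Queues: Martingale Dynamics},
Springer, New York.

Bri\"et, J., Castro-Silva, D., Walter, M. and Witteveen, F. (2026). Testing
bosonic and fermionic Gaussian states with a constant number of copies,
arXiv:2610.06794.

Cadre, B., Massiot, G. and Truquet, L. (2016). A nonparametric test for Cox
processes, arXiv:1603.06786.

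Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a
hypothesis based on the sum of observations, {\it Ann. Math. Statist.}, 23,
493--507.

Eldan, R. (2020). Taming correlations through entropy-efficient measure
decompositions with applications to mean-field approximation, {\it Probab.
Theory Related Fields}, 176, 737--755.

van Erven, T. and Harremo\"es, P. (2014). R\'enyi divergence and
Kullback--Leibler divergence, {\it IEEE Trans. Inform. Theory}, 60, 3797--3820.

Fichtner, K.-H. (1975). Charakterisierung Poissonscher zuf\"alliger Punktfolgen
und infinitesimale Verd\"unnungsschemata, {\it Math. Nachr.}, 68, 93--104.

Fromont, M., Laurent, B. and Reynaud-Bouret, P. (2013). The two-sample problem
for Poisson processes: adaptive tests with a nonasymptotic wild bootstrap
approach, {\it Ann. Statist.}, 41, 1431--1461.

Guo, D., Shamai, S. and Verd\'u, S. (2008). Mutual information and conditional
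mean estimation in Poisson channels, {\it IEEE Trans. Inform. Theory}, 54,
1837--1849.

Harrow, A.W. and Montanaro, A. (2013). Testing product states, quantum
Merlin--Arthur games and tensor optimization, {\it J. ACM}, 60, article 3.

Hodges, J.L. and Lehmann, E.L. (1970). Deficiency, {\it Ann. Math. Statist.},
41, 783--801.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial
distributions, {\it Ann. Math. Statist.}, 36, 369--401.

Iyer, V., O'Gorman, B., Parekh, O., Thompson, K. and Zhao, A. (2026). Optimal
testing of fermionic and bosonic Gaussian states, arXiv:2609.39113.

Jacod, J. (1975). Multivariate point processes: predictable projection,
Radon--Nikodym derivatives, representation of martingales, {\it Z. Wahrsch.
Verw. Gebiete}, 31, 235--253.

Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory},
Springer, New York.

Montanari, A. (2008). Estimating random variables from random sparse
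observations, {\it European Trans. Telecommunications}, 19, 385--403.

Soleimanifar, M. and Wright, J. (2022). Testing matrix product states,
arXiv:2201.01824.

Tomamichel, M. and Hayashi, M. (2018). Operational interpretation of R\'enyi
information measures via composite hypothesis testing against product and Markov
distributions, {\it IEEE Trans. Inform. Theory}, 64, 1064--1082.

}

\end{document}
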